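# Metric Entropy Bounds for Testing a High-Dimensional Mediation Effect over Symmetric Convex Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Guo, Sun and Lin showed that a high-dimensional mediation effect can be tested with no structure on the exposure–mediator coefficients, provided that the outcome coefficients are sparse. This paper studies how far that proviso can be relaxed. We consider one exposure, subGaussian regressors with an unknown well-conditioned covariance, and mediator–outcome coefficients in any known symmetric convex subset of the unit ball. Let $\varepsilon_k$ be the radius at which the metric entropy of this set equals $k$. A valid test detects every effect above a multiple of $n^{-1/2}+\varepsilon_{cn/\log^2n}$. For every $\delta>0$ and large $n$, no valid test detects every effect above a small multiple of $\varepsilon_{n^{1+\delta}}$. The bounds are uniform in the set and its dimension, and they identify the minimax exponent when the entropy is polynomial. For sets invariant under signed permutations, in dimension polynomially larger than $n$ but subexponential, we obtain a necessary and sufficient condition for root-$n$ power. The general test is not computationally efficient.

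## 1 Introduction

Mediation analysis asks how much of the effect of an exposure on an outcome is carried by intermediate variables (Baron and Kenny, 1986). In genomic and imaging studies, these variables often outnumber the subjects. We observe i.i.d. triples $(Y_i,A_i,M_i)_{i=1}^n$, with a scalar exposure $A_i$ and mediators $M_i\in\mathbb R^p$, from the linear structural equation model

$$M_i=\beta_AA_i+E_i,\qquad Y_i=\theta_AA_i+\theta_M^\top M_i+Z_i. \tag{1}$$

The mediation effect is $\gamma=\beta_A^\top\theta_M$, and the problem is to test

$$\mathrm H_0:\gamma=0\quad\text{against}\quad \mathrm H_a:\gamma\ne0. \tag{2}$$

Zhou et al. (2020) and Guo et al. (2023) proposed tests of (2) under conditions that restrict $\beta_A$. Lin et al. (2023) removed these conditions and obtained validity on the whole null, including the point $\beta_A=\theta_M=0$. In their result all structure is placed on the outcome coefficients, which must be capped-$\ell_1$ sparse at a level $s\ll\sqrt n/\log p$. Yet the effects of ordered or image-valued mediators may be smooth or of approximately low rank rather than sparse. It is therefore natural to ask which classes for $\theta_M$ permit root-$n$ power when $\beta_A$ is arbitrary, and what is attainable for larger classes.

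Existing results answer parts of this question.

- For regression functionals under an unknown random design, lower bounds are available for sparsity classes and Euclidean balls (Cai and Guo, 2017; Bradic et al., 2022; Xie and Huang, 2026).
- Dense coefficients with $p\asymp n$ are studied by Lu (2026). Lahiry et al. (2026) treat this regime in mediation, with a known covariance for $E_i$.
- For general convex classes, linear estimators are nearly optimal conditionally on the design (Donoho, 1994; Armstrong et al., 2020). These lower bounds do not transfer to (2), because the least favourable coefficient depends on the realized design.
- Hirshberg and Wager (2021) obtain root-$n$ inference under a sufficient condition of Donsker type.

The main contribution of this paper is a pair of bounds for every closed symmetric convex class $\Theta$ in the unit ball. Suppose that the regressors are subGaussian with an unknown well-conditioned covariance, and that $\Theta$ has radius at least $n^{-1/2}$. For every $\delta>0$ and large $n$, the minimax separation rate $\Delta_n^*(\Theta)$ satisfies

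$$c_\delta\{n^{-1/2}+\varepsilon_{n^{1+\delta}}(\Theta)\}\ \le\ \Delta_n^*(\Theta)\ \le\ C\{n^{-1/2}+\varepsilon_{cn/\log^2n}(\Theta)\}. \tag{3}$$

Up to the slack in the two indices, the rate thus solves $H(\varepsilon)=n$, where $H$ is the metric entropy. This differs from the equation $H(\varepsilon)=n\varepsilon^2$, whose local version governs estimation of a whole vector under convex constraints (Neykov, 2023). To our knowledge, (3) is the first such result for general convex classes under an unknown random design. A second lower bound avoids the slack $n^\delta$ at the root-$n$ scale. It shows that the $\ell_1$ radius allowed by Lin et al. is essentially maximal among convex classes invariant under signed permutations (Corollary 5).

The closest precedents for our lower bound are Verzelen and Gassiat (2018) and Kong and Valiant (2018). They hide directions in an unknown covariance to obstruct estimation of the signal strength over a Euclidean ball. A general convex class has no rotational symmetry to exploit, so we tilt a packing of it into a subGaussian prior. We then connect $A$ to $Y$ by a chain of directions drawn from this prior. The ends of the chain can be detectable, which defeats a direct second-moment comparison with pure noise. We show instead that posterior overlaps decay geometrically from the ends towards the middle.

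Section 2 constructs the test, and Section 3 states the bounds. Section 4 applies them to specific classes, and Section 5 concludes. Proofs and lemmas are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $B_1,B_2$ for the unit $\ell_1,\ell_2$ balls, and $\operatorname{rad}(\Theta)=\max_{x\in\Theta}\|x\|$. Let $H(\varepsilon)$ be the logarithm of the least number of closed $\varepsilon$-balls, centred in $\Theta$, that cover $\Theta$. The entropy numbers are $\varepsilon_k(\Theta)=\inf\{\varepsilon:H(\varepsilon)\le k\}$. Their local version $r_k(\Theta)$ is the supremum of those $r$ for which some ball of radius $r$ contains at least $e^k$ points of $\Theta$ with pairwise distances at least $r/2$. It is zero if there is no such $r$.

## 2 Testing the Mediation Effect over a Convex Class

### 2.1 Estimating the Mediation Effect by Balancing

Stack the observations into $A,Y,Z\in\mathbb R^n$ and $M,E\in\mathbb R^{n\times p}$, and put $X=(A,M)$. The total effect $\gamma+\theta_A$ is estimated by regressing $Y$ on $A$. For $\theta_A$ we use residual weights of the kind used by Zhang and Zhang (2014) and Armstrong et al. (2020).

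Given $\varepsilon>0$ and a compact symmetric convex set $D\subset\mathbb R^p$, define

$$\hat x\in\arg\min_{x\in D}\|\varepsilon A-Mx\|,\qquad R=\varepsilon A-M\hat x,\qquad w=\frac{R}{R^\top A},\qquad \hat\gamma=\frac{A^\top Y}{\|A\|^2}-w^\top Y, \tag{4}$$

with $\hat\gamma=0$ if $R=0$. The optimality of $\hat x$ and the symmetry of $D$ give $|R^\top Mx|\le R^\top M\hat x$ for $x\in D$. Also $\varepsilon R^\top A=\|R\|^2+R^\top M\hat x$. Hence, when $R\ne0$,

$$w^\top A=1,\qquad \sup_{x\in D}|w^\top Mx|\le\varepsilon,\qquad \|w\|\le\varepsilon/\|R\|. \tag{5}$$

The choice $D=\Theta$ can fail, because a rich class may interpolate $\varepsilon A$ and leave $R=0$. We therefore balance only over a net of $\Theta$. The rounding error of $\theta_M$ is a single nonrandom vector and needs no uniform control.

### 2.2 Test Procedure

For constants $c_1,C_1>0$, set $k=c_1n/\log^2n$ and $\varepsilon=n^{-1/2}+\varepsilon_k(\Theta)$. Take a symmetric $\varepsilon$-net $\mathcal N\subset\Theta$ with $|\mathcal N|\le2e^k$, and compute (4) with $D=\operatorname{conv}\mathcal N$. The test is

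$$\phi=\mathbb I\{|\hat\gamma|>C_1\varepsilon\}. \tag{6}$$

## 3 Theoretical Results

### 3.1 Assumptions

Fix $K\ge3$ and $\alpha\in(0,1/2)$. Let $\mathcal P(\Theta)$ consist of the laws that obey (1) and the following conditions.

- **(A1)** The vector $X_i=(A_i,M_i^\top)^\top$ is centred, $\mathbb Ee^{z^\top X_i}\le e^{K\|z\|^2/2}$ for all $z$, and its covariance satisfies $\Sigma_X\succeq I/K$. Moreover, $\mathbb E[E_i\mid A_i]=0$, $\mathbb E[Z_i\mid X_i]=0$ and $\mathbb E[Z_i^2\mid X_i]\le K$.
- **(A2)** $\theta_M\in\Theta$, where $\Theta\subset B_2$ is known, closed, convex and symmetric about the origin.

Assumption (A1) parallels that of Lin et al. (2023). As there, the eigenvalue bounds imply that $\|\beta_A\|$ is bounded, here by $K^2$, and $\beta_A$ is otherwise unrestricted.

The minimax separation rate $\Delta_n^*(\Theta)$ is the infimum of those $\Delta$ for which some test has, over $\mathcal P(\Theta)$, size at most $\alpha$ and power at least $1-\alpha$ whenever $|\gamma|\ge\Delta$.

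### 3.2 Validity and Power

We first bound the error of $\hat\gamma$ for a general set $D$.

**Proposition 1.** *Under (A1) and (A2), there are $c,C>0$, depending only on $K$ and $\alpha$, with the following property. Suppose that $\Theta\subset D+\varepsilon B_2$ and*

$$x\in\Gamma(\|x\|+\varepsilon)\operatorname{conv}\mathcal U\quad\text{for all }x\in D, \tag{7}$$

*where $\Gamma\ge1$, the set $\mathcal U\subset B_2$ is finite and symmetric, and $\Gamma^2\log(3|\mathcal U|)\le cn$. Then $|\hat\gamma-\gamma|\le C(n^{-1/2}+\varepsilon)$ with probability at least $1-\alpha$.*

By Lemma 1 in Appendix B, the convex hull of the net satisfies (7) with $\Gamma$ of order $\log n$. This gives the upper bound in (3).

**Theorem 2.** *Under (A1) and (A2), there are $c_1,C_1,n_0$, depending only on $K$ and $\alpha$, such that the test (6) satisfies the following for $n\ge n_0$.*

- *(Validity.) If $\gamma=0$, then $\mathbb P(\phi=1)\le\alpha$.*
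- *(Power.) If $|\gamma|>2C_1\{n^{-1/2}+\varepsilon_{c_1n/\log^2n}(\Theta)\}$, then $\mathbb P(\phi=1)\ge1-\alpha$.*

### 3.3 Lower Bounds

**Theorem 3.** *For every $\delta>0$ there are $c_\delta>0$ and $n_\delta$, depending only on $\delta$ and $\alpha$, such that for all $n\ge n_\delta$, all $p$ and all $\Theta$ as in (A2),*

$$\Delta_n^*(\Theta)\ge c_\delta\big[\min\{\operatorname{rad}(\Theta),n^{-1/2}\}+\varepsilon_{n^{1+\delta}}(\Theta)\big].$$

*The bound holds even if $\mathcal P(\Theta)$ is restricted to jointly Gaussian laws.*

The next bound is more precise near the root-$n$ rate.

**Theorem 4.** *There is $c>0$, depending only on $\alpha$, such that for all $n$ and $p$, all $k\ge2$ and all $\Theta$ as in (A2),*

$$\Delta_n^*(\Theta)\ge c\min\{r_k(\Theta),\sqrt k/n\}.$$

*The bound holds even over jointly Gaussian laws with $\operatorname{Cov}(M_i)=I_p$.*

Taking $k$ to be a large multiple of $n$ gives the following consequence. For each $C$ there are $C',C''$, depending only on $C$ and $\alpha$, such that

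$$\Delta_n^*(\Theta)\le Cn^{-1/2}\quad\Longrightarrow\quad r_{C'n}(\Theta)\le C''n^{-1/2}. \tag{8}$$

## 4 Applications to Specific Classes

For classes that treat all mediators alike, the condition for root-$n$ power can be identified exactly.

**Corollary 5.** *Suppose that $p\ge n^b$ for a fixed $b>1$ and that $\log p=o(n)$. Let $\Theta_n$ satisfy (A2) and be invariant under permutations and sign changes of the coordinates. Then $\Delta_n^*(\Theta_n)=O(n^{-1/2})$ if and only if, for some constant $C$,*

$$\Theta_n\subset C\{(\log p)^{-1/2}B_1+n^{-1/2}B_2\}. \tag{9}$$

At $s\asymp\sqrt n/\log p$, the capped-$\ell_1$ class of Lin et al. contains an $\ell_1$ ball of radius of order $s\sqrt{\log p/n}\asymp(\log p)^{-1/2}$. Among invariant convex classes, this ball can thus be enlarged only by a constant factor and a Euclidean perturbation of order $n^{-1/2}$. Their class also allows $s$ large coordinates, a nonconvex feature that our results do not address.

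Without invariance, we have the following result.

**Corollary 6.** *Let $\Theta$ be a compact symmetric convex subset of the unit ball of $\ell_2$, with entropy $H$. Let $\Theta_p$ be its projection on the first $p$ coordinates, and put $\bar\Delta_n=\sup_p\Delta_n^*(\Theta_p)$.*

1. *If $H(\varepsilon)=\varepsilon^{-1/a+o(1)}$ for some $a>0$, then $\bar\Delta_n=n^{-\min(a,1/2)+o(1)}$.*
2. *If $\bar\Delta_n=O(n^{-1/2})$, then $H(\varepsilon)=O(\varepsilon^{-2})$. Conversely, $H(\varepsilon)=O(\varepsilon^{-2})$ implies $\bar\Delta_n=O(n^{-1/2}\log n)$.*

Table 1 gives further rates. Each follows by inserting a known entropy estimate into (3) and letting $\delta\downarrow0$. The three estimates are from Schütt (1984), Hinrichs et al. (2017) and Carl and Stephani (1990), respectively.

**Table 1.** Minimax separation rates under (A1).

| Class $\Theta$ | Dimension | Order of $\varepsilon_k(\Theta)$ | $\Delta_n^*(\Theta)$ |
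|---|---|---|---|
| Unit $\ell_\nu$ ball, $1\le\nu\le2$ | $p\asymp n^b$, $b>1$ | $\{\log(2p/k)/k\}^{1/\nu-1/2}$, $\log p\le k\le p$ | $n^{1/2-1/\nu+o(1)}$ |
| Unit nuclear-norm ball in $\mathbb R^{d\times d}$ | $d\asymp n^b$, $\frac12<b<1$ | $(d/k)^{1/2}$, $d\le k\le d^2$ | $n^{(b-1)/2+o(1)}$ |
| $\sum_jj^{2a}x_j^2\le1$, $a>0$ | $p\asymp n^b$, $b>1$ | $k^{-a}$, $1\le k\le p$ | $n^{-\min(a,1/2)+o(1)}$ |

## 5 Concluding Remarks

With arbitrary exposure–mediator coefficients and an unknown covariance, the difficulty of testing mediation over a symmetric convex class is governed by its entropy near level $n$. The two sides of (3) do not match up to constants in general. Some slack is probably necessary, since Kong and Valiant (2018) estimate a related functional consistently over the Euclidean ball when $p\asymp n$.

The test (6) requires knowledge of $\Theta$ and $K$, and its net may be exponentially large. Efficient computation, adaptation and nonconvex classes are left open.

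## Appendix A: Proofs for Proposition 1, Theorems 2–4 and Corollaries 5 and 6

**Proof of Proposition 1.** We use the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1). It states that if $\tilde X$ has $n$ independent isotropic rows with $\psi_2$-norm at most $\sigma$, then for every set $T$,

$$\mathbb E\sup_{z\in T}\big|\|\tilde Xz\|-\sqrt n\|z\|\big|\le C\sigma^2\,\mathbb E\sup_{z\in T}|\xi^\top z|,\qquad \xi\sim N(0,I).$$

Let $T_0=\{z/\|z\|:z=(\varepsilon,-x),\ x\in D\}$. By (7), $T_0\subset[0,1]\times2\Gamma\operatorname{conv}\mathcal U$. Apply the inequality with $\tilde X=X\Sigma_X^{-1/2}$ and $T=\Sigma_X^{1/2}T_0$. Since $\Sigma_X\preceq KI$, its right-hand side is at most $C_K\Gamma\sqrt{\log(3|\mathcal U|)}$.

For small $c$, Markov's inequality shows that $\|Xz\|\ge\frac12\sqrt{n/K}$ on $T_0$ with probability at least $1-\alpha/2$. On this event, taking $x=0$ and $x=\hat x$ and using (5),

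$$\|A\|\ge\tfrac12\sqrt{n/K},\qquad \|R\|\ge\tfrac\varepsilon2\sqrt{n/K},\qquad\|w\|\le2\sqrt{K/n}.$$

Choose a nonrandom $x_0\in D$ with $\|\theta_M-x_0\|\le\varepsilon$. Then

$$\hat\gamma-\gamma=\frac{A^\top(E\theta_M+Z)}{\|A\|^2}-w^\top Mx_0-w^\top M(\theta_M-x_0)-w^\top Z.$$

By (5), $|w^\top Mx_0|\le\varepsilon$. The summands of $A^\top(E\theta_M+Z)$ are centred, and $E_i^\top\theta_M=\theta_M^\top M_i-\gamma A_i$ is subGaussian. Therefore

$$\mathbb E\{A^\top(E\theta_M+Z)\}^2\le C_Kn,\qquad \mathbb E\|M(\theta_M-x_0)\|^2\le Kn\varepsilon^2,\qquad \mathbb E[(w^\top Z)^2\mid X]\le K\|w\|^2.$$

Three more applications of Markov's inequality, with Cauchy–Schwarz for the third term, complete the proof. ∎

**Proof of Theorem 2.** Let $\ell=\lceil\log_2n\rceil$, so that $2^{-\ell/2}\le\varepsilon$. Lemma 1 gives (7) with $\Gamma=2\ell+5$ and $|\mathcal U|\le13e^{2k}$. The condition of Proposition 1 then holds for small $c_1$ and large $n$. Since $\varepsilon\ge n^{-1/2}$, we get $\mathbb P(|\hat\gamma-\gamma|>C_1\varepsilon)\le\alpha$, which implies both claims. ∎

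**The construction for Theorems 3 and 4.** Let $0<r\le4$ and $0<\eta\le r/16$. Let $V=(v_1,\dots,v_L)$ consist of unit vectors with $rv_i/4\in\Theta$. Put $v_0=v_{L+1}=1\in\mathbb R$, $\kappa_0=\dots=\kappa_{L-1}=1/4$ and $\kappa_L=\eta$.

Given $V$, draw independent blocks $W_0,\dots,W_L$. Block $W_i$ consists of $n$ independent copies of a centred Gaussian pair $(W_i^-,W_i^+)$ with identity marginal covariances and cross-covariance $\kappa_iv_iv_{i+1}^\top$. For each copy, set

$$A=W_0^-,\qquad Y=W_L^+,\qquad M=\frac1{\sqrt{2L}}\sum_{i=1}^L(W_{i-1}^++W_i^-).$$

These variables are jointly Gaussian, so (1) holds with independent errors and $\operatorname{Var}Z\le1$. To *cut* block $i$ means to replace $\kappa_i$ by zero.

We now compute the parameters. Let $U$ have columns $u_0=(1,0)$ and $u_i=(0,v_i)$ in $\mathbb R^{1+p}$, for $1\le i\le L$. Put $G=U^\top U$ and $g=\max_{i\ne j}|G_{ij}|$. Then

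$$\Sigma_X=I+UJU^\top,\qquad \operatorname{Cov}(X,Y)=\eta'u_L,\qquad\eta'=\eta/\sqrt{2L}.$$

Here $J$ is symmetric and tridiagonal with zero diagonal, $J_{01}=1/(4\sqrt{2L})$, and $J_{i,i+1}=1/(8L)$ for $1\le i<L$. Since $\sum_{i,j}|J_{ij}|\le1/2$, the spectrum of $\Sigma_X$ lies in $[1/2,3/2]$, and (A1) holds.

With $\mathbf e_L$ the last basis vector of $\mathbb R^{L+1}$,

$$(\theta_A,\theta_M)=\eta'Uh,\qquad h=(I+JG)^{-1}\mathbf e_L.$$

In the $\ell_1\to\ell_1$ operator norm, $J$ and $JG$ have norm at most $1/2$, and $J(G-I)$ has norm at most $g/2$. Hence

$$\|h\|_1\le2,\qquad\|h-(I+J)^{-1}\mathbf e_L\|_1\le2g.$$

The first bound, with convexity and symmetry, gives $\theta_M\in\Theta$. All of this remains true, with the corresponding entries of $J$ set to zero, when an interior block is cut.

Since $\operatorname{Cov}(A,Y)=0$, we have $\gamma=-\theta_A=-\eta'h_0$. The $(0,L)$ entry of $(I+J)^{-1}$ has absolute value $\prod_iJ_{i,i+1}/\det(I+J)$, and $0<\det(I+J)\le1$ by Hadamard's inequality. Thus

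$$|\gamma|\ge\eta'\{(8L)^{-L}-2g\}\ \text{ with no cut},\qquad |\gamma|\le2g\eta'\ \text{ with an interior cut}. \tag{10}$$

Cutting block $L$ makes $Y$ independent of $X$, so that $\theta_M=0$ and $\gamma=0$.

When $V$ is random, let $P$ be the marginal law of all blocks, and let $Q_I$ be their marginal law when the blocks in $I$ are cut. The sample is a function of the blocks. A test with both errors at most $\alpha$ forces total variation at least $1-2\alpha$ between any null mixture and any alternative mixture. By Pinsker's inequality, it suffices to make their Kullback–Leibler divergence small.

**Proof of Theorem 4.** Take $L=1$. Then $g=0$, $\operatorname{Cov}(M)=I_p$, and $|\gamma|\ge\eta/12$ by (10).

First let $v_1$ be the direction of a longest vector in $\Theta$, with $r=4\operatorname{rad}(\Theta)$. Cutting block 1 costs divergence $-\frac n2\log(1-\eta^2)\le n\eta^2$. Hence

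$$\Delta_n^*(\Theta)\ge c\min\{\operatorname{rad}(\Theta),n^{-1/2}\}. \tag{11}$$

Since $r_k\le4\operatorname{rad}(\Theta)\le4$, this settles $k\le128n$. By monotonicity of $r_k$, the case $k>128n^2$ reduces to $k=128n^2$. So assume that $\lambda=k/128$ lies in $[n,n^2]$ and that $r_k>0$.

Take a packing as in the definition of $r_k$, with radius $r\ge r_k/2$, and draw $v_1$ from Lemma 2. Let $\rho_1$ be the posterior overlap defined in Lemma 3. Apply that lemma with $I=\{0,1\}$ and $f=\lambda\rho_1^2$. Using $n|\rho_1|\le n^2/(4\lambda)+\lambda\rho_1^2$ and (15), we obtain

$$\lambda\,\mathbb E\rho_1^2\le n^2/(4\lambda)+\log2.$$

Thus $\mathbb E|\rho_1|\le3n/(2\lambda)$. Now apply Lemma 3 with $I=\{1\}$ and $f=-2n\eta^2|\rho_1|$:

$$\mathrm{KL}(P\,\|\,Q_{\{1\}})\le2n\eta^2\,\mathbb E|\rho_1|\le3n^2\eta^2/\lambda.$$

The choice $\eta=\min\{r/16,c\sqrt\lambda/n\}$, with $c$ small, proves the theorem. ∎

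**Proof of Theorem 3.** All $o(1)$ terms below are uniform in $p$ and $\Theta$.

*Step 1: a local packing.* By (11), we may assume that $\varepsilon_*=\varepsilon_{n^{1+\delta}}(\Theta)$ exceeds $n^{-1/2}$, and it suffices to prove $\Delta_n^*\ge c_\delta\varepsilon_*$. Refining each ball of a cover by a maximal separated set gives

$$H(\varepsilon/2)\le H(\varepsilon)+k\quad\text{whenever }\varepsilon>r_k(\Theta). \tag{12}$$

Since $H(1)=0$, iteration yields $\varepsilon_{k\ell}\le\max(r_k,2^{-\ell})$. With $\ell=\lceil\log_2n\rceil$ and $k=n^{1+\delta}/\ell$, it follows that $r_k\ge\varepsilon_*$.

Take a corresponding packing with radius $r\ge\varepsilon_*/2$. Set $\eta=r/16$, $m=\lceil2/\delta\rceil$ and $L=2m$, and draw $v_1,\dots,v_L$ independently from Lemma 2. For large $n$, $\lambda=k/128$ is at least $n^{1+\delta/2}$.

*Step 2: overlaps decay along the chain.* With the posterior overlaps of Lemma 3, put $S_j=\rho_j^2+\rho_{L+1-j}^2$, so that $S_0=2$. For $0\le j<m$, apply Lemma 3 with

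$$I=\{j,\dots,L-j\},\qquad f=\lambda S_{j+1}-\frac{n^2}{4\lambda}S_j.$$

For the leftmost block of $I$, use $n|\rho_j\rho_{j+1}|\le n^2\rho_j^2/(4\lambda)+\lambda\rho_{j+1}^2$, and use the mirror inequality for the rightmost block. For the other blocks, use $n|\rho_i\rho_{i+1}|\le\lambda(\rho_i^2+\rho_{i+1}^2)/2$. The exponent in (16) is then at most $3\lamb da\sum_{i=j+1}^{L-j}\rho_i^2$.

The directions $v_{j+1},\dots,v_{L-j}$ occur in no block outside $I$. Under $\mathbb E_I$, their overlaps are therefore independent and have the prior overlap law. By (15) and the nonnegativity of the divergence,

$$\lambda\,\mathbb ES_{j+1}\le\frac14\Big(\frac n\lambda\Big)^2\lambda\,\mathbb ES_j+L\log2.$$

Both expectations here refer to the posterior given all blocks, so the inequality can be iterated. This gives

$$\lambda\,\mathbb ES_m\le2\lambda(n/\lambda)^{2m}+L. \tag{13}$$

*Step 3: the middle block is undetectable.* Apply Lemma 3 with $I=\{m\}$ and $f=-nS_m/2$. The exponent in (16) is nonpositive, so (13) yields

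$$\mathrm{KL}(P\,\|\,Q_{\{m\}})\le\frac n2\,\mathbb ES_m\le n(n/\lambda)^{2m}+mn/\lambda=o(1). \tag{14}$$

*Step 4: reaching the null exactly.* By (15), $\mathbb Eg^2\le16L^2/k$. Hence the event $\mathcal G=\{g\le(n\lambda)^{-1/4}\}$ has prior probability $1-o(1)$. On $\mathcal G$, (10) shows that the uncut law has $|\gamma|\ge\eta'(8L)^{-L}/2\ge c_\delta\varepsilon_*$.

For the cut law, $|\theta_A|=|\gamma|\le2g\eta'$ and $\|(\theta_A,\theta_M)\|\ge2\eta'/3$. So $\|\theta_M\|\ge\eta'/2$ on $\mathcal G$ for large $n$. Replace $\beta_A$ by

$$\tilde\beta_A=\beta_A-\gamma\theta_M/\|\theta_M\|^2,$$

keeping $\theta_A$, $\theta_M$ and the law of $(A,E,Z)$ fixed. The new law has zero mediation effect, and $\|\tilde\beta_A-\beta_A\|\le4g$. For large $n$ its design covariance has spectrum in $[1/3,3]$, so it lies in $\mathcal P(\Theta)$.

The inverse of $\operatorname{Cov}(E_i)$ is a principal submatrix of the original $\Sigma_X^{-1}$ and has norm at most 2. The modification therefore costs divergence at most $16ng^2=o(1)$ on $\mathcal G$.

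Together with (14), this shows that every test of size $\alpha$ has average power at most $\alpha+o(1)$ over the uncut laws with $V\in\mathcal G$. Since $\alpha<1/2$, the theorem follows. ∎

**Proof of Corollary 5.** For sufficiency, apply Proposition 1 with $D=a_nB_1$ and $a_n=C/\sqrt{\log p}$. Let $\mathcal U$ be the signed basis vectors, let $\varepsilon$ be a large multiple of $n^{-1/2}$, and let $\Gamma=\max(1,a_n/\varepsilon)$. Thresholding $\hat\gamma$ gives the required test.

For necessity, let $C',C''$ be as in (8), and put $t=\lceil C_2n/\log p\rceil$ for a large constant $C_2$. We claim that, for large $n$, every $x\in\Theta_n$ with $\|x\|_\infty\le\|x\|/\sqrt t$ satisfies $\|x\|\le C''/\sqrt n$.

To prove this, rescale so that $\|x\|=1$, and let $x'$ be a uniformly random signed permutation of $x$. Let $T$ index the $u=\lceil t\log p\rceil$ largest coordinates of $x$ in absolute value, and let $T'$ be its image.

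The terms of $x^\top x'$ indexed by $T\cap T'$ are each at most $1/t$. With $j=\lceil t/2\rceil$,

$$\mathbb P(|T\cap T'|\ge j)\le\{eu^2/(jp)\}^j\le e^{-c_bt\log p},$$

where $c_b>0$ depends only on $b$, because $u^2/j=O(n\log p)$. The squares of the remaining terms sum to at most $2/u$. By Hoeffding's inequality, their sum exceeds $3/8$ with probability at most $e^{-9u/256}$.

Hence $\mathbb P(x^\top x'>7/8)\le e^{-C'n}$ for large $C_2$. A maximal $1/2$-separated subset of the orbit therefore has at least $e^{C'n}$ points. Undoing the scaling gives $\|x\|\le r_{C'n}(\Theta_n)$, and the claim follows from (8).

Now split any element of $\Theta_n$ as $y+z$, where $y$ holds its $t$ largest coordinates in absolute value. By convexity and invariance, $\Theta_n$ contains $z$, and it contains a $t$-sparse vector whose nonzero entries all equal $\|y\|_1/t$. The claim applied to the latter gives

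$$\|y\|_1\le C''\sqrt{t/n}=O\{(\log p)^{-1/2}\}.$$

Consequently $\|z\|_\infty\le C''/\sqrt{nt}$. If $\|z\|$ exceeded $C''/\sqrt n$, the claim would apply to $z$ and give a contradiction. This proves (9). ∎

**Proof of Corollary 6.** We have $\varepsilon_k(\Theta_p)\le\varepsilon_k(\Theta)$, and $\varepsilon_k(\Theta_p)\to\varepsilon_k(\Theta)$ by compactness. Part 1 and the converse in part 2 follow from Theorems 2 and 3.

If $\bar\Delta_n=O(n^{-1/2})$, then (8) holds for every $\Theta_p$ and every $n$, with common constants. By (12), the entropy $H_p$ of $\Theta_p$ satisfies $H_p(\varepsilon/2)\le H_p(\varepsilon)+C\varepsilon^{-2}$ for $\varepsilon\le1$. Sum over dyadic scales and let $p\to\infty$. ∎

## Appendix B: Lemmas

The Gaussian-width bound implied by the first lemma is a form of the geometric lemma of Milman and Szarek (2000). We give a direct proof, which combines Maurey's sampling method with repeated rounding.

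**Lemma 1.** *Let $\Theta$ satisfy (A2), let $\mathcal N\subset\Theta$ be a finite $\varepsilon$-net, and let $\ell$ be a positive integer with $2^{-\ell/2}\le\varepsilon$. There is a symmetric set $\mathcal U\subset B_2$, with $|\mathcal U|\le2|\mathcal N|^2+2|\mathcal N|$, such that*

$$x\in\{\|x\|+(2\ell+5)\varepsilon\}\operatorname{conv}\mathcal U\quad\text{for all }x\in\operatorname{conv}\mathcal N.$$

*Proof.* For $a,a'\in\mathcal N$, the midpoint $(a+a')/2$ lies in $\Theta$. Write it as $q(a,a')+d(a,a')$, where $q(a,a')\in\mathcal N$ and $\|d(a,a')\|\le\varepsilon$. Let $\mathcal U$ consist of all $\pm d(a,a')/\varepsilon$ and all $\pm a/\|a\|$ with $0\ne a\in\mathcal N$.

Choose a random $\xi_0\in\mathcal N$ with mean $x$. Recursively set $\xi_{j+1}=q(\xi_j,\xi_j')$, where $\xi_j'$ is an independent copy of $\xi_j$. Each step changes the mean by an element of $\varepsilon\operatorname{conv}\mathcal U$, so

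$$x-\mathbb E\xi_\ell\in\ell\varepsilon\operatorname{conv}\mathcal U.$$

The numbers $\sigma_j=(\mathbb E\|\xi_j-\mathbb E\xi_j\|^2)^{1/2}$ satisfy $\sigma_0\le1$ and $\sigma_{j+1}\le\sigma_j/\sqrt2+\varepsilon$. Thus $\sigma_\ell\le5\varepsilon$, and $\mathbb E\|\xi_\ell\|\le\|x\|+(\ell+5)\varepsilon$. Finally, $\mathbb E\xi_\ell\in(\mathbb E\|\xi_\ell\|)\operatorname{conv}\mathcal U$. Adding the two inclusions proves the lemma. ∎

The next lemma uses the exponential tilt familiar from mean-field variational problems.

**Lemma 2.** *Let $\Theta$ satisfy (A2), and let $k\ge2$. Suppose that a ball of radius $r$ contains at least $e^k$ points of $\Theta$ with pairwise distances at least $r/2$. Then there is a finitely supported random unit vector $v$, with $rv/4\in\Theta$, whose overlap $\rho=v^\top v'$ with an independent copy satisfies*

$$\mathbb E\rho^2\le16/k,\qquad\mathbb E\exp(3k\rho^2/128)\le2. \tag{15}$$

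*Proof.* Translate the packing and divide by $r$. This gives a $1/2$-separated set $\mathcal A\subset B_2$ with $r(\mathcal A-\mathcal A)\subset2\Theta$. Let $z_*$ maximize

$$F(z)=\log\sum_{a\in\mathcal A}e^{kz^\top a}-\frac k2\|z\|^2,$$

and let $\mu(a)\propto e^{kz_*^\top a}$. Stationarity gives $\mathbb E_\mu a=z_*$. The inequality $F(z_*+h/k)\le F(z_*)$ then reads

$$\mathbb E_\mu e^{h^\top(a-z_*)}\le e^{\|h\|^2/(2k)}\quad\text{for all }h.$$

Also $F(z_*)\ge F(0)\ge k$, whence

$$\mu(a)=\exp\{kz_*^\top a-k\|z_*\|^2/2-F(z_*)\}\le e^{-k/2}.$$

Draw $a,a'$ independently from $\mu$, and condition on $a\ne a'$, an event of probability at least $1/2$. Put $v=(a-a')/\|a-a'\|$. Then $v$ is symmetric, $rv/4\in\Theta$, and $|h^\top v|\le2|h^\top(a-a')|$. Therefore

$$\mathbb Ee^{h^\top v}=\mathbb E\cosh(h^\top v)\le1+2(e^{4\|h\|^2/k}-1)\le e^{8\|h\|^2/k}.$$

Taking $h$ proportional to $v'$ gives $\mathbb E\rho^2\le16/k$. For an independent standard normal $\zeta$ and $0\le t<k/32$, it also gives

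$$\mathbb Ee^{t\rho^2}=\mathbb Ee^{\sqrt{2t}\rho\zeta}\le(1-32t/k)^{-1/2}.$$

Take $t=3k/128$. ∎

Posterior overlaps are a standard tool for spiked models; see El Alaoui et al. (2020). The last lemma controls them relative to a partially cut chain.

**Lemma 3.** *In the construction of Appendix A, give $V$ a finitely supported prior. Under $\mathbb E$, let $V,V'$ be independent posterior draws given all blocks, where the blocks have law $P$. Under $\mathbb E_I$, let them be independent posterior draws given only the blocks outside $I$. Put $\rho_i=v_i^\top v_i'$, so that $\rho_0=\rho_{L+1}=1$. For every function $f=f(V,V')$,*

$$\mathrm{KL}(P\,\|\,Q_I)+\mathbb Ef\le\log\mathbb E_I\exp\Big\{f+2n\sum_{i\in I}\kappa_i^2|\rho_i\rho_{i+1}|\Big\}. \tag{16}$$

*Proof.* Let $\pi_I$ be the posterior given the blocks outside $I$. Let $\mathcal L_V$ be the likelihood ratio of the blocks in $I$, given $V$, with respect to standard Gaussian noise. Then $\bar{\mathcal L}=\int\mathcal L_V\,\pi_I(dV)$ equals $dP/dQ_I$, and the full posterior is $\mathcal L_V\pi_I(dV)/\bar{\mathcal L}$. By Jensen's inequality, the left-hand side of (16) is

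$$\mathbb E\log(\bar{\mathcal L}e^f)\le\log\mathbb E(\bar{\mathcal L}e^f)=\log\mathbb E_{Q_I}\iint e^f\mathcal L_V\mathcal L_{V'}\,\pi_I(dV)\,\pi_I(dV').$$

Under $Q_I$, the blocks in $I$ are standard Gaussian and independent of the others. For symmetric matrices $\Psi,\Psi'$ of norm at most $1/4$, Gaussian integration shows that the likelihood ratios of $N(0,I+\Psi)$ and $N(0,I+\Psi')$ have inner product $\det(I-\Psi\Psi')^{-1/2}$ under the standard normal law. For one observation of block $i$, this equals $(1-\kappa_i^2\rho_i\rho_{i+1})^{-1}$.

Integrating out the blocks in $I$ therefore turns the last expectation into

$$\mathbb E_I\Big[e^f\prod_{i\in I}(1-\kappa_i^2\rho_i\rho_{i+1})^{-n}\Big].$$

The bound $(1-x)^{-1}\le e^{2|x|}$ for $|x|\le1/2$ gives (16). ∎

## References

Armstrong, T. B., Kolesár, M. and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.

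Baron, R. M. and Kenny, D. A. (1986). The moderator–mediator variable distinction in social psychological research. *J. Pers. Soc. Psychol.* 51.

Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *Ann. Statist.* 50.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Carl, B. and Stephani, I. (1990). *Entropy, Compactness and the Approximation of Operators.* Cambridge University Press.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

El Alaoui, A., Krzakala, F. and Jordan, M. (2020). Fundamental limits of detection in the spiked Wigner model. *Ann. Statist.* 48.

Guo, X., Li, R., Liu, J. and Zeng, M. (2023). Statistical inference for linear mediation models with high-dimensional mediators and application to studying stock reaction to COVID-19 pandemic. *J. Econometrics* 235.

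Hinrichs, A., Prochno, J. and Vybíral, J. (2017). Entropy numbers of embeddings of Schatten classes. *J. Funct. Anal.* 273.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS* 31.

Lahiry, S., Mukherjee, R. and Sur, P. (2026). Inference in high-dimensional linear mediation models. arXiv:2611.25864.

Lin, Y., Guo, Z., Sun, B. and Lin, Z. (2023). Testing high-dimensional mediation effect with arbitrary exposure–mediator coefficients. arXiv:2310.05539.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Milman, V. D. and Szarek, S. J. (2000). A geometric lemma and duality of entropy numbers. *Lecture Notes in Math.* 1745.

Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory* 69.

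Schütt, C. (1984). Entropy numbers of diagonal operators between symmetric Banach spaces. *J. Approx. Theory* 40.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.

Zhou, R. R., Wang, L. and Zhao, S. D. (2020). Estimation and inference for the indirect effect in high-dimensional linear mediation models. *Biometrika* 107.
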